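# Optimal Exploration through Pseudo-Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudo-counts turn a density model into an exploration bonus. Their analysis has so far required a model that imitates the visit counts of a fixed state abstraction, and an agent that plans in that same abstraction. We remove both requirements. From any model that forecasts the next state we build a pseudo-count, and we prove that an agent driven by it has regret $\tilde O(\sqrt{ACBK})$ in the ground MDP. Here $A$ is the number of actions, $K$ the number of episodes, $B$ the cumulative prediction error of the model, and $C$ an effective number of states. The agent uses the model as a black box and runs in polynomial time, planning included. It is given no abstraction, yet it attains the best trade-off between size and error over all aggregations that approximately preserve the next-state distribution. For low-rank MDPs with unknown features, this yields $\sqrt K$ regret from a maximum likelihood oracle. A lower bound shows that the rate is optimal in all parameters, up to logarithms of $K$.

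## 1 Introduction

An agent that never sees the same state twice cannot explore by counting visits. Bellemare et al. (2016) proposed to extract a substitute for the count from a density model, and the method was a notable empirical success. It raises a basic question: is the ability to predict observations enough to explore efficiently?

Taïga, Courville and Bellemare (2018) approached this question through state abstraction. They showed that a pseudo-count can replace the count of an aggregated state when the two agree up to constants, and that a mismatch causes under- or over-exploration. They left two problems open. The first is to prove a guarantee when the bonus generalizes across states but the agent acts in the ground MDP. The second is to obtain, adaptively, both the speed of a coarse abstraction and the accuracy of a fine one.

The later theory of exploration with function approximation has a related gap. For low-rank MDPs with unknown features, $\sqrt K$ regret is known through optimistic or minimax searches over the entire hypothesis class. The algorithms that only *fit* a model, as pseudo-count methods do, come with guarantees on their final policy, and these convert to $K^{2/3}$ regret.

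We address these problems with one algorithm. Its pseudo-count adds up the probabilities with which earlier episodes could have produced a state and an action, and divides by the probability of that state now. We first bound the regret by the bonus that the agent collects. We then bound that bonus by an effective number of states. Together these steps reduce exploration to sequential prediction, in polynomial time (Theorems 1 and 2). Finally, we derive the consequences for abstractions and low-rank MDPs, and prove a matching lower bound (Theorem 3). To our knowledge this is the first polynomial-time reduction to density estimation with $\sqrt K$ regret in general low-rank MDPs.

## 2 Background and Notations

We consider an episodic MDP with $A$ actions and a finite, arbitrarily large state space $\mathcal S=\mathcal S_1\cup\dots\cup\mathcal S_H$. The layers are disjoint and $\mathcal S_1=\{s_1\}$. A *pair* $u=(s,a)$ belongs to the layer of $s$. For $u$ in layer $h<H$, the next state is drawn from an unknown distribution $P(\cdot|u)$ on $\mathcal S_{h+1}$. We add a dummy pair $u_0$ in layer 0, which leads to $s_1$ under $P$ and under every model.

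The reward $r(u)\ge0$ is known, and is scaled so that the optimal value satisfies $V^*\le1$ everywhere. Unknown rewards can be treated as part of the next state.

A policy $\pi(u,s)$ may look at the previous pair $u$ as well as the current state $s$. Its value satisfies $0\le V^\pi(u,s)\le V^*(s)$. In episode $k$ the agent follows $\pi_k$ and visits $u_{k,h}=(s_{k,h},a_{k,h})$, with $u_{k,0}=u_0$. Its regret over $K\ge2$ episodes is
$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(V^*(s_1)-V^{\pi_k}(u_0,s_1)\big).$$

### 2.1 Density models

Before episode $k$, a density model outputs a transition kernel $\rho_k(s|u)$, which may depend on the past in any way. The agent can store this kernel, evaluate it and sample from it. We measure its errors by
$$D(\rho,u)=\sum_s\Big(\sqrt{\rho(s|u)}-\sqrt{P(s|u)}\Big)^2,\qquad \Lambda=\sum_{k\le K}\sum_{h<H}D(\rho_k,u_{k,h}).$$
We will use the standard inequalities $\mathrm{TV}^2\le D\le\mathrm{KL}$. The second one shows that $\mathbb E\Lambda$ is at most the *redundancy* of the model, meaning its expected cumulative log loss in excess of the log loss of $P$.

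### 2.2 Abstractions and pseudo-counts

An abstraction partitions each layer into cells. We write $G(s)$ for the cell of $s$ and $\mathcal S_{\rm abs}$ for the set of all cells. A weighting $\omega$ assigns a probability distribution to each cell.

Suppose a model gives a pair probability $q$, and gives it probability $q'$ after one more observation of that pair. Bellemare et al. (2016) define the pseudo-count $\hat N$ by $q=\hat N/\hat n$ and $q'=(\hat N+1)/(\hat n+1)$. Taïga et al. (2018) noticed that this overestimates counts when the model generalizes, and proposed the correction
$$q=\frac{\hat N}{\hat n},\qquad q'=\frac{\hat N+1}{\hat n+|G(s)|}.\tag{1}$$

### 2.3 The effective number of states

**Definition 1.** A function $\mu:\mathcal S\to[0,\infty)$ is an *$\eta$-envelope* if every policy $\pi$ satisfies
$$\mathbb E^\pi\sum_{h=1}^H\sum_{s\in\mathcal S_h}\big(P(s|u_{h-1})-\mu(s)\big)_+\le\eta .$$
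The effective number of states $C(\eta)$ is the smallest total mass $\sum_s\mu(s)$ of an $\eta$-envelope.

In particular, $C(0)\le\sum_s\max_uP(s|u)\le|\mathcal S|$. The middle quantity is the pushforward coverability coefficient, summed over layers (Xie and Jiang, 2021; Amortila et al., 2024). Envelopes appear only in the analysis.

## 3 Pseudo-counts from forecasts

### 3.1 Counting what could have happened

During episode $k$, the agent reconsiders each earlier episode $i<k$ using a kernel $\rho_{k,i}$. We allow two choices.

- In *sequential mode*, $\rho_{k,i}=\rho_i$, the forecast made at the time. This suits any model trained online.
- In *batch mode*, $\rho_{k,i}=\rho_k$. This suits a model refitted to all past data.

**Definition 2.** For $s\in\mathcal S_h$, let
$$w_{k,i}(s,a)=\rho_{k,i}(s|u_{i,h-1})\,\mathbb 1\{\pi_i(u_{i,h-1},s)=a\},\qquad M_k=\sum_{i<k}w_{k,i}.$$
The *planning model* and the *pseudo-count* are
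$$p_k(\cdot|u)=\sum_{i<k}\frac{w_{k,i}(u)}{M_k(u)}\,\rho_{k,i}(\cdot|u),\qquad \hat N_k(u,s,a)=\frac{M_k(s,a)}{p_k(s|u)}.$$
If $u=u_0$ or $M_k(u)=0$, we set $p_k(\cdot|u)=\rho_k(\cdot|u)$. If $M_k(s,a)=0$, we set $\hat N_k=0$.

The weight $w_{k,i}(s,a)$ estimates the probability, one step beforehand, that episode $i$ would visit $(s,a)$. In batch mode, $p_k=\rho_k$. In sequential mode, $p_k$ trusts each old forecast at the pairs where that forecast was likely to be tested.

This count solves a version of (1). Put $n=k-1$ and $p=p_k(s|u)$. On each layer, $q=M_k/n$ is a density over pairs. Adding one forecast that gives $(s,a)$ mass $p$ changes $q$ to $q'=(M_k+p)/(n+1)$. With $\hat n=n/p$,
$$q=\frac{\hat N_k}{\hat n},\qquad q'=\frac{\hat N_k+1}{\hat n+1/p}.$$
Thus $1/p$ takes the place of the cell size $|G(s)|$. The two coincide when the forecast is uniform on a cell.

### 3.2 Planning

Given a coefficient $\beta_k\ge1$, fixed before planning, define
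$$b_k(u,s,a)=\min\Big\{1,\frac{\beta_k}{\hat N_k(u,s,a)}\Big\},\qquad V_k(u,s)=\min\Big\{1,\max_a\big[Q_k(s,a)+b_k(u,s,a)\big]\Big\}.\tag{2}$$
The policy $\pi_k(u,s)$ takes the first maximizing action. We would like $Q_k(u)$ to equal $r(u)+\sum_sp_k(s|u)V_k(u,s)$, but this sum has too many terms.

The bonus resolves the difficulty. If $V_k(u,s)<1$, then $p_k(s|u)$ is dominated by $M_k(s):=\sum_aM_k(s,a)$. Moreover, on $\mathcal S_h$ the distribution $M_k(\cdot)/n$ is the average of the forecasts $\rho_{k,i}(\cdot|u_{i,h-1})$, so we can sample from it.

We therefore set $Q_k=r$ in layer $H$ and proceed for $h=H,\dots,2$ as follows. Draw $m=HK^3$ independent *grid states* $z_1,\dots,z_m\in\mathcal S_h$ from $M_k(\cdot)/n$. For $u$ in layer $h-1$, define
$$Q_k(u)=r(u)+\Big(1-\frac nm\sum_{j=1}^m\frac{p_k(z_j|u)}{M_k(z_j)}\big(1-V_k(u,z_j)\big)\Big)_+ .\tag{3}$$
The sum is omitted when $n=0$. We call this algorithm FPC, for *forecast pseudo-counts*. Its planning error at a pair in layers $1,\dots,H-1$ is
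$$\zeta_k(u)=\Big|Q_k(u)-r(u)-\sum_sp_k(s|u)V_k(u,s)\Big|,$$
and $\zeta_k=0$ in layer $H$. Unrestricted sums over pairs will range over layers $1,\dots,H$.

**Proposition 1.** FPC uses $\mathrm{poly}(K,H,A)$ arithmetic operations, reward evaluations, and evaluations of or samples from the kernels $\rho_1,\dots,\rho_K$. For every $k$,
$$\mathbb E\sum_uM_k(u)\zeta_k(u)^2\le1/K .$$

No structure is required of the learned kernels.

## 4 Balancing under- and over-exploration

Let $w^\circ_i$ and $M^\circ_k$ be defined like $w_{k,i}$ and $M_k$, with $P$ in place of $\rho_{k,i}$. Let $\varepsilon_k(u)=\mathrm{TV}(p_k(\cdot|u),P(\cdot|u))$, with $\varepsilon_k=0$ in layer $H$. The density model enters the analysis only through
$$\mathcal E_k=\sum_uM_k(u)\,\varepsilon_k(u)^2+\sum_u\Big(\sqrt{M_k(u)}-\sqrt{M_k^\circ(u)}\Big)^2 .$$
The first term measures the error of the planning model where counts are high. The second measures the error of the counts themselves.

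Write $y_k=\sum_{h=1}^Hb_k(u_{k,h-1},s_{k,h},a_{k,h})$ for the bonus collected in episode $k$. Write $\mathbb E_k$ for expectation given everything that precedes this episode, including its planning. Our first lemma limits under-exploration: a policy that collects little bonus is close to optimal.

**Lemma 1.** In every MDP,
$$V^*(s_1)-V^{\pi_k}(u_0,s_1)\le2\,\mathbb E_k[y_k]+\frac{\mathcal E_k+\sum_uM_k(u)\zeta_k(u)^2}{\beta_k}.$$

The second limits over-exploration: the supply of bonus is bounded.

**Lemma 2.** For every $\eta\ge0$ there are random variables $g_k\ge0$ such that
$$\mathbb E_k[y_k]\le17\beta_k\,\mathbb E_k[g_k]+34\eta+\frac{5\mathcal E_k}{\beta_k},\qquad \sum_{k\le K}g_k\le 8AC(\eta)\ln(1+K)\ \text{ surely}.$$

The third connects $\mathcal E_k$ to ordinary prediction error.

**Lemma 3.**
(i) In sequential mode, $\mathbb E\mathcal E_k\le5\,\mathbb E\Lambda$. With probability at least $1-1/K$, $\max_k\mathcal E_k\le7\Lambda+4\ln K$.
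(ii) In batch mode, let $\rho_k$ maximize the likelihood of all past transitions over a finite class $\mathcal M$ containing $P$. With probability at least $1-2/K$, $\max_k\mathcal E_k\le18\ln(K|\mathcal M|)$.

These lemmas give a guarantee that places no assumption on the density model.

**Theorem 1.** Run FPC in sequential mode with a constant coefficient $\beta\ge1$. For every MDP, every density model and every $\eta\ge0$,
$$\mathbb E\,\mathrm{Reg}(K)\le272\,\beta AC(\eta)\ln(1+K)+\frac{55K\,\mathbb E\Lambda}{\beta}+68\eta K+1 .$$

The first two terms are the prices of over- and under-exploration. Balancing them appears to require knowledge of $C(\eta)$ and of the right $\eta$. However, the agent observes the bonuses $y_k$, and this is enough to find the balance.

**Assumption 1.** The agent knows a number $B\ge1$ for which one of the following holds:

- it runs in sequential mode, and $7\Lambda+4\ln K\le B$ with probability at least $1-1/K$;
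- it runs in batch mode as in Lemma 3(ii), and $B=18\ln(K|\mathcal M|)$.

**Theorem 2.** Under Assumption 1, run FPC with
$$\beta_k=1+\frac{30BK}{H+\sum_{i<k}y_i}.$$
Then, for an absolute constant $c$,
$$\mathbb E\,\mathrm{Reg}(K)\le c\,\inf_{\eta\ge0}\Big\{\sqrt{A\,C(\eta)\,B\,K\ln K}+\eta K\Big\}.$$

The bound has no burn-in term, and the horizon enters only through $C(\eta)$ and $B$.

## 5 Implicit exploration through the best abstraction

### 5.1 Coarse and fine abstractions together

**Definition 3.** An abstraction is *$\eta$-faithful* if some weighting $\omega$ satisfies
$$\sum_{h=1}^H\ \max_{u\text{ in layer }h-1}\ \frac12\sum_{s\in\mathcal S_h}\big|P(s|u)-P(G(s)|u)\,\omega(s)\big|\le\eta .$$

Informally, the agent can influence which cell it enters, but has little influence on where it lands inside the cell.

**Corollary 1.** The algorithm of Theorem 2 satisfies
$$\mathbb E\,\mathrm{Reg}(K)\le c\Big(\sqrt{A\,|\mathcal S_{\rm abs}|\,BK\ln K}+\eta K\Big)$$
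simultaneously for every $\eta$ and every $\eta$-faithful abstraction.

For this family of abstractions, Corollary 1 answers both questions of Taïga et al. (2018). Regret is measured against the optimal *ground* policy, and states in one cell may have unrelated rewards, transitions and optimal actions. Hence no compatibility with the value function is needed. The agent is also given no abstraction, hierarchy or value of $\eta$. For small $K$ it inherits the bound of a coarse abstraction, and for large $K$ that of a fine one.

The corollary cannot extend to unknown model similarity abstractions, which constrain only the transitions between cells. Consider the familiar tree in which one of $A^{H-1}$ action sequences leads to a rewarding final state (Krishnamurthy et al., 2016). Separating the correct path from the other states gives an exact model similarity abstraction with at most two cells per layer, and $\ln|\mathcal M|\le H\ln A$. Yet finding the reward takes order $A^{H-1}$ episodes, because each episode tests one sequence.

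### 5.2 Low-rank MDPs

An MDP has rank at most $d$ if, in each layer, the matrix $(P(s|u))_{u,s}$ has rank at most $d$. Neither factor of the matrix is known. This class includes block MDPs with $d$ latent states per layer.

**Corollary 2.** Suppose $P$ has rank at most $d$ and belongs to a finite class $\mathcal M$. With $K$ maximum likelihood fits and the polynomial computation of Proposition 1, FPC achieves
$$\mathbb E\,\mathrm{Reg}(K)=O\Big(\sqrt{dHAK\,\ln(K|\mathcal M|)\,\ln K}\Big).$$

The agent need not know $d$, and the other members of $\mathcal M$ need not have low rank.

### 5.3 A matching lower bound

**Theorem 3.** Let $d\ge6$, $A\ge2$, $H\ge2\log_2d+4$ and $N\ge(dHA)^8$ be integers. For every $K$ there is a class $\mathcal M$ of MDPs of rank at most $d$, with a common reward function and $N\le|\mathcal M|\le N^2$, such that every algorithm satisfies
$$\mathbb E\,\mathrm{Reg}(K)\ge c'\min\Big\{K,\sqrt{dHAK\ln|\mathcal M|}\Big\}$$
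on some member of $\mathcal M$. Here $c'>0$ is an absolute constant.

In the worst case, therefore, unlimited computation improves on the pseudo-count bonus by at most logarithmic factors in $K$.

## 6 Related Work

Count-based bonuses of order $N^{-1/2}$ were analysed by Strehl and Littman (2008). Kolter and Ng (2009) showed that a bonus of order $1/N$ with a fixed coefficient can explore too little. Our coefficient grows with $K$. Pseudo-counts were developed by Bellemare et al. (2016) and Ostrovski et al. (2017). Dong et al. (2019) proved regret bounds for an agent that is given an aggregation approximately preserving $Q^*$.

For contextual bandits, optimal reductions to online and offline regression are due to Foster and Rakhlin (2020) and Simchi-Levi and Xu (2022). Our two modes are analogous reductions for MDPs. We take from Xu and Zeevi (2020) the idea of counting the actions that past policies would have chosen, with a bonus inversely proportional to that count. Levy and Mansour (2023) use related counts in contextual MDPs with few states.

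For low-rank MDPs, Agarwal et al. (2020) and Uehara et al. (2022) learn a near-optimal policy from a maximum likelihood oracle. From their work we borrow the device of controlling a model error from the preceding step, which gives optimism only on average. Huang and Cheng (2026) obtain near-optimal PAC bounds, with matching lower bounds, from the same oracle and polynomial computation. These results concern the final policy. Corollary 2 also controls the cost paid while learning.

Regret of order $\sqrt K$ is statistically attainable by global optimism (Xie et al., 2023; Liu et al., 2023) or by the minimax reduction of Foster et al. (2021). Those methods solve an additional optimization problem over the hypothesis class. The potential argument in Lemma 2 follows Xie et al. (2023). The closest precursor of our count is the pushforward objective of Amortila et al. (2024), which compares a transition probability with an occupancy in order to build policy covers. Mhammedi et al. (2024) exploit pushforward coverability with a simulator that can reset.

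Planning on a random grid goes back to Rust (1997). Our lower bound uses random expert advice in the manner of Seldin and Lugosi (2016).

## Conclusion

A model that predicts the next state well supplies a pseudo-count, a planning model and a sampling distribution for planning. These suffice for regret that is minimax optimal up to logarithms, with no abstraction chosen in advance.

The result has limits. It concerns episodic problems, action-conditioned density models and a bonus proportional to $1/\hat N$. It therefore does not analyse the original Atari agent. The running time is a large polynomial. Finally, $C(\eta)$ discounts noise that is redrawn at each step, but it can be large when irrelevant detail persists over time.

## Appendix A. Proofs

We omit the index $k$ when the episode is fixed. We repeatedly use one inequality. Let $p,M,e\ge0$ and $b=\min\{1,\beta p/M\}$, with $b=1$ if $M=0$. Then
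$$b<1\quad\Longrightarrow\quad p\,(e-b)_+\le\frac{Me^2}{4\beta}.\tag{4}$$
Indeed, the right side is the maximum of $pe-\beta p^2/M$ over $p$.

### Proof of Proposition 1

*Accuracy.* If $n=0$ then $M=0$, so assume $n\ge1$. Fix $u$ in layer $h-1\ge1$. Condition on the past and on the grids of the layers after $h$, which determine $V(u,\cdot)$.

Since $Q\ge0$, we have $V\in[0,1]$. If $V(u,s)<1$, then every bonus at $s$ is below 1, so $M(s)>0$ and $p(s|u)<M(s)$. For a grid state $z$, the variable
$$n\,\frac{p(z|u)}{M(z)}\big(1-V(u,z)\big)$$
therefore lies in $[0,n]$ and has mean $1-\sum_sp(s|u)V(u,s)\in[0,1]$. Its variance is at most $n$. Taking the positive part in (3) can only reduce the error, so $\mathbb E\zeta(u)^2\le n/m$.

The measure $M$ has total mass $nH$ and does not depend on the current grids. Hence $\mathbb E\sum_uM\zeta^2\le Hn^2/m\le1/K$.

*Computation.* For each episode $i$, store its grids, the values $Q_i(z,\cdot)$ and $M_i(z,\cdot)$ at its grid states, and the mixture weights that define $p_i(\cdot|u_{i,h})$.

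Given any $s\in\mathcal S_h$, compute the actions $\pi_i(u_{i,h-1},s)$ in the order $i=1,2,\dots$. At stage $i$, the actions already computed give all weights $w_{i,j}(s,a)$ with $j<i$. These give $M_i(s,a)$ and the mixture $p_i(\cdot|s,a)$. Equations (2) and (3), together with the stored values on layer $h+1$, then give $Q_i(s,a)$. The stored weights give $p_i(s|u_{i,h-1})$, hence the bonuses and the action.

This procedure takes polynomial time and never calls itself on another state. One further stage gives $M_k(s,\cdot)$, $p_k(\cdot|s,\cdot)$ and $Q_k(s,\cdot)$. Each episode applies it to at most $mH$ grid states, from the last layer backwards, and then to the $H$ visited states. ∎

### Proof of Lemma 1

Let $e=\varepsilon+\zeta$ and
$$\gamma_h=\frac1{4\beta}\sum_{u\text{ in layer }h}M(u)e(u)^2 .$$

*The planned value is nearly optimistic.* Define $x_{H+1}=0$ and
$$x_h=\max_{u\text{ in layer }h-1}\ \sum_sp(s|u)\big(V^*(s)-V(u,s)\big)_+ .$$
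Fix such a $u$. A state with $V(u,s)=1$ contributes nothing. For any other state, let $u'=(s,\pi^*(s))$ and $b=b(u,s,\pi^*(s))$. Then $b<1$ and
$$V^*(s)-V(u,s)\le Q^*(u')-Q(u')-b\le e(u')-b+x_{h+1}.$$
The last step replaces $P$ by $p$ in the Bellman equation for $Q^*$. This costs at most $\varepsilon(u')$, because $V^*\in[0,1]$.

Multiply by $p(s|u)$, sum over $s$ and apply (4). We obtain $x_h\le\gamma_h+x_{h+1}$, and so
$$V^*(s_1)-V(u_0,s_1)\le\sum_h\gamma_h.\tag{5}$$

*The policy nearly earns the planned value.* Write $\pi=\pi_k$, and define
$$\kappa=\min\{p,P\},\qquad Y=(V-V^\pi)_+\le1,\qquad F(u)=\sum_s\kappa(s|u)Y(u,s),$$
with $F=0$ in layer $H$. Now let $u'=(s,\pi(u,s))$ and $b=b(u,s,\pi(u,s))$.

We have $\sum_{s'}(p-\kappa)(s'|u')=\varepsilon(u')$, $V\le1$ and $V^\pi\ge0$. Therefore
$$\sum_{s'}p(s'|u')V(u',s')-\sum_{s'}P(s'|u')V^\pi(u',s')\le\varepsilon(u')+F(u').$$
Since $V(u,s)\le Q(u')+b$, this gives $Y(u,s)\le b+e(u')+F(u')$. When $b=1$ we use $Y\le1$ instead. In both cases,
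$$Y(u,s)\le2b+(e(u')-b)_+\mathbb 1\{b<1\}+F(u').$$
Multiply by $\kappa(s|u)$ and sum over $s\in\mathcal S_h$. Use $\kappa\le p$ and (4) for the middle term, and $\kappa\le P$ for the other two:
$$F(u)\le\gamma_h+\sum_sP(s|u)\big(2b+F(u')\big).$$
Unrolling from $u_0$, where $\kappa(s_1|u_0)=1$, yields
$$V(u_0,s_1)-V^\pi(u_0,s_1)\le\sum_h\gamma_h+2\,\mathbb E_k[y_k].$$
Add (5) and use $e^2\le2\varepsilon^2+2\zeta^2$. ∎

### Proof of Lemma 2

We compare the bonus with the one computed from the true kernel. Define
$$b^\circ(u')=\min\Big\{1,\frac{\beta\,w_k^\circ(u')}{M_k^\circ(u')}\Big\},\qquad y^\circ=\sum_{u'}w_k^\circ(u')\,b^\circ(u'),$$
with $b^\circ=1$ where $M_k^\circ=0$. Given the past up to $u_{k,h-1}$, the restriction of $w_k^\circ$ to layer $h$ is the law of $u_{k,h}$.

*Step 1: comparing the bonuses.* Fix $u=u_{k,h-1}$, a state $s\in\mathcal S_h$ and $u'=(s,\pi_k(u,s))$. Abbreviate $P=P(s|u)$, $p=p(s|u)$, $M=M(u')$ and $M^\circ=M^\circ(u')$. We claim that
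$$Pb\le16Pb^\circ+\tfrac13(p-P)_++\tfrac4\beta\big(\sqrt M-\sqrt{M^\circ}\big)^2.\tag{6}$$
There are four cases.

- If $p>4P$, then $Pb\le P\le(p-P)/3$.
- If $b^\circ=1$, then $Pb\le Pb^\circ$.
- If $b^\circ<1$ and $M<M^\circ/4$, then $P<M^\circ/\beta\le\frac4\beta(\sqrt{M^\circ}-\sqrt M)^2$.
- Otherwise $p\le4P$, $b^\circ<1$ and $M\ge M^\circ/4>0$, so $b\le16b^\circ$.

Summing (6) over $s$ and $h$, and using $\varepsilon(u_0)=0$, gives
$$\mathbb E_k[y_k]\le16\,\mathbb E_k[y^\circ]+\tfrac13\,\mathbb E_k\sum_{h=1}^H\varepsilon(u_{k,h})+\frac{4\mathcal E_k}{\beta}.$$
Next apply (4) with $(w_k^\circ,M^\circ,\varepsilon)$. Since $\varepsilon\le1$, its conclusion also holds when $b^\circ=1$. Using $M^\circ\le2M+2(\sqrt M-\sqrt{M^\circ})^2$, we get
$$\mathbb E_k\sum_h\varepsilon(u_{k,h})\le\mathbb E_k[y^\circ]+\frac{\sum_{u'} M^\circ(u')\varepsilon(u')^2}{4\beta}\le\mathbb E_k[y^\circ]+\frac{\mathcal E_k}{2\beta}.$$
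Therefore
$$\mathbb E_k[y_k]\le17\,\mathbb E_k[y^\circ]+5\mathcal E_k/\beta.\tag{7}$$

*Step 2: a potential argument.* Let $\mu$ be an $\eta$-envelope of mass $C(\eta)$. For $u'=(s,a)$, define
$$v_k(u')=w_k^\circ(u')\,\mathbb 1\{w_k^\circ(u')<2\mu(s)\},\qquad g_k=\sum_{u':\,\mu(s)>0}\frac{4\mu(s)\,v_k(u')}{2\mu(s)+\sum_{i<k}v_i(u')}.$$

If $w_k^\circ(u')\ge2\mu(s)$, then $w_k^\circ b^\circ\le2(w_k^\circ-\mu(s))_+$. By Definition 1, these pairs contribute at most $2\eta$ to $\mathbb E_k[y^\circ]$.

For the other pairs, $\beta\ge1$ and $M_k^\circ\ge\sum_{i<k}v_i$ give
$$b^\circ\le\beta\min\Big\{1,\frac{2\mu(s)}{M_k^\circ}\Big\}\le\frac{4\beta\mu(s)}{2\mu(s)+\sum_{i<k}v_i}.$$
Thus $\mathbb E_k[y^\circ]\le\beta\,\mathbb E_k[g_k]+2\eta$. With (7), this proves the first claim.

Finally, the ratio $t_k=v_k/(2\mu(s)+\sum_{i<k}v_i)$ is at most 1, so $t_k\le2\ln(1+t_k)$. The logarithms telescope, and $v_k\le2\mu(s)$, so $\sum_kt_k\le2\ln(1+K)$. Multiply by $4\mu(s)$ and sum over pairs. ∎

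### Proof of Lemma 3

Let $\tau(\rho,u)=\mathrm{TV}(\rho(\cdot|u),P(\cdot|u))^2\le\min\{1,D(\rho,u)\}$, with $\tau=0$ in layer $H$. Define
$$\bar\tau_{i,h}(\rho)=\sum_{u\text{ in layer }h}w_i^\circ(u)\,\tau(\rho,u).$$
If $\rho$ is fixed before episode $i$, this is the conditional expectation of $\tau(\rho,u_{i,h})$ given the past up to $u_{i,h-1}$.

Put $\delta_i(u)=\big(\sqrt{w_{k,i}(u)}-\sqrt{w_i^\circ(u)}\big)^2$, so that $\sum_u\delta_i(u)=\sum_{h<H}D(\rho_{k,i},u_{i,h})$. The triangle inequality in $\ell_2$ gives
$$\big(\sqrt{M_k(u)}-\sqrt{M_k^\circ(u)}\big)^2\le\sum_{i<k}\delta_i(u).$$
Convexity of $\mathrm{TV}^2$ and the bound $w_{k,i}\le2w_i^\circ+2\delta_i$ give
$$M_k(u)\varepsilon_k(u)^2\le\sum_{i<k}w_{k,i}(u)\tau(\rho_{k,i},u)\le\sum_{i<k}\big(2w_i^\circ(u)\tau(\rho_{k,i},u)+2\delta_i(u)\big).$$
Hence, in both modes,
$$\mathcal E_k\le\sum_{i<k}\sum_{h=1}^{H-1}\big(3D(\rho_{k,i},u_{i,h})+2\bar\tau_{i,h}(\rho_{k,i})\big).\tag{8}$$

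We also need a concentration bound. If $X_t\in[0,1]$ is adapted and has conditional mean $\bar X_t$, then $\mathbb E[e^{-X_t}\mid\text{past}]\le e^{-\bar X_t/2}$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-\delta$ all partial sums satisfy
$$\sum_t\bar X_t\le2\sum_tX_t+2\ln(1/\delta).\tag{9}$$

(i) Here $\rho_{k,i}=\rho_i$ is fixed before episode $i$. Taking expectations in (8) gives $\mathbb E\mathcal E_k\le5\,\mathbb E\Lambda$. Applying (9) to $\tau(\rho_i,u_{i,h})$ with $\delta=1/K$ gives the second claim.

(ii) Let $\iota=\ln(K|\mathcal M|)$. For fixed $\rho$ and $s\sim P(\cdot|u)$,
$$\mathbb E\sqrt{\rho(s|u)/P(s|u)}=1-D(\rho,u)/2\le e^{-D(\rho,u)/2}.$$
Apply the same maximal inequality and a union bound. With probability at least $1-1/K$, for all $k$ and all $\rho\in\mathcal M$,
$$\sum_{i<k,\,h<H}D(\rho,u_{i,h})\le\sum_{i<k,\,h<H}\ln\frac{P(s_{i,h+1}|u_{i,h})}{\rho(s_{i,h+1}|u_{i,h})}+2\iota .$$
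For the likelihood maximizer $\rho_k$, the right side is at most $2\iota$.

With probability at least $1-1/K$, inequality (9) holds for $\tau(\rho,u_{i,h})$ with $\ln(1/\delta)=\iota$, for every $\rho\in\mathcal M$. On both events, $\sum_{i<k,h}\bar\tau_{i,h}(\rho_k)\le6\iota$. Then (8) gives $\mathcal E_k\le18\iota$. ∎

### Proof of Theorem 1

Insert Lemma 2 into Lemma 1, sum over $k$ and take expectations. By Proposition 1, the planning errors contribute at most 1. Thus
$$\mathbb E\,\mathrm{Reg}(K)\le34\beta\,\mathbb E\sum_kg_k+68\eta K+\frac{11}\beta\sum_k\mathbb E\mathcal E_k+1.$$
The bound on $\sum_kg_k$ and Lemma 3(i) complete the proof. ∎

### Proof of Theorem 2

Fix $\eta$ and let $\Gamma=8AC(\eta)\ln(1+K)$. Regret is at most $K$, so we may assume $\eta\le1/2$ and $\Gamma\le K$. Each $P(\cdot|u)$ has mass 1, so Definition 1 implies $C(\eta)\ge H-\eta\ge H/2$. Consequently
$$1\le H\le\Gamma\le\sqrt{\Gamma BK}.\tag{10}$$

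Let $I_k$ be the indicator that $\mathcal E_j\le B$ for all $j\le k$. It is determined before episode $k$, and Lemma 3 gives $\Pr(I_K=0)\le2/K$. Define
$$Z_k=H+\sum_{i<k}y_i,\qquad Z=H+\sum_{k\le K}I_ky_k .$$
The $I_k$ are nonincreasing and $y_k\le H\le Z_k$. Therefore
$$Z^2=H^2+\sum_kI_k(2Z_ky_k+y_k^2)\le H^2+3\sum_kI_kZ_ky_k .$$
When $I_k=1$, the choice of $\beta_k$ gives
$$Z_k\le Z,\qquad Z_k\beta_k\le Z+30BK,\qquad \frac{\mathcal E_k}{\beta_k}\le\frac{Z}{30K}.$$
Take expectations, apply Lemma 2 conditionally, and then use these three bounds:
$$\mathbb EZ^2\le H^2+51\Gamma\,(\mathbb EZ+30BK)+102\eta K\,\mathbb EZ+\tfrac12\mathbb EZ^2 .$$
This is a quadratic inequality for $(\mathbb EZ^2)^{1/2}$. With (10), it yields $\mathbb EZ=O(\sqrt{\Gamma BK}+\eta K)$.

By Lemma 1 and Proposition 1, the episodes with $I_k=1$ contribute at most $(2+\frac1{30})\mathbb EZ+1$ to the expected regret. The other episodes contribute at most 2. The algorithm does not depend on $\eta$, so we may take the infimum over $\eta$. ∎

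### Proof of Corollaries 1 and 2

For an $\eta$-faithful abstraction, take $\mu=\omega$. Its mass is $|\mathcal S_{\rm abs}|$. Moreover,
$$\sum_s\big(P(s|u)-\omega(s)\big)_+\le\sum_s\big(P(s|u)-P(G(s)|u)\omega(s)\big)_+,$$
and the right side is the total variation distance in Definition 3. Thus $C(\eta)\le|\mathcal S_{\rm abs}|$.

For rank at most $d$, we use a barycentric spanner (Awerbuch and Kleinberg, 2008). In each layer, choose among the rows $P(\cdot|u)$ a basis of their span with maximal volume. By Cramer's rule, every row is a combination of the basis rows with coefficients in $[-1,1]$. The basis rows are nonnegative, so their sum dominates every row. This sum has mass at most $d$. Hence $C(0)\le dH$.

Both corollaries now follow from Theorem 2. ∎

### Proof of Theorem 3

*Construction.* Let $W$ be the largest power of two with $2W+2\le d$. Then $W\ge\max\{2,d/6\}$. A deterministic binary tree leads to $W$ *lanes*, which occupy layers $1+\log_2W$ through $H-2$.

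At each lane state, action 1 enters a *room* that belongs to that state. The other actions continue along the lane, or lead to an idle state when the lane ends. The number of rooms is $J=W(H-2-\log_2W)$, and
$$\max\{10,\,dH/12\}\le J\le dH .$$

On entering room $j$, the agent observes the state $(j,x)$, where $x$ is uniform on $\{1,\dots,A\}^N$. The MDPs are indexed by $\theta=(j^*,f)\in[J]\times[N]$. In $P_\theta$, action $a$ at $(j,x)$ leads to a winning state with probability
$$\tfrac12+\Delta v_\theta,\qquad v_\theta=\mathbb 1\{j=j^*\}\Big(\mathbb 1\{x_f=a\}-\frac1A\Big),\qquad \Delta^2=\min\Big\{\frac1{16},\frac{JA\ln N}{512K}\Big\},$$
and otherwise to an idle state. A winning state pays 1 and is followed by idle states. No other state pays anything.

The transitions into any layer are mixtures of at most $2W+2$ fixed distributions, so the rank is at most $d$. Also $|\mathcal M|=JN\in[N,N^2]$.

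Call an episode a *hit* if it enters room $j^*$ and plays $x_f$. The optimal value is at least $\frac12+\frac\Delta2$, and an episode without a hit has expected return at most $\frac12$. We will show that hits have probability at most $1/2$ on average over $\theta$.

*Likelihood ratios.* Let $P_0$ be the MDP with $\Delta=0$. Let $L_\theta$ be the likelihood ratio of the history under $P_\theta$ against $P_0$, frozen once it reaches $N^{1/4}$. Before a given episode, put
$$\ell_\theta=L_\theta\,\mathbb 1\{\theta\text{ is not frozen}\},\qquad \bar L_j=\frac1N\sum_fL_{(j,f)} .$$
If the episode enters room $j$, define
$$U(a)=\frac1N\sum_f\ell_{(j,f)}\Big(\mathbb 1\{x_f=a\}-\frac1A\Big).$$
The coordinates of $x$ are independent of each other and of the past, and $\ell_\theta\le N^{1/4}$. Hence $\mathbb E_0\sum_aU(a)^2\le N^{-1/2}$. In particular, the chosen action satisfies $\mathbb E_0U(a)^2\le N^{-1/2}$.

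Under $P_0$, the episode changes $\bar L_j$ by $2\Delta U(a)$ times a fair sign, and leaves the other rooms unchanged. So at all times
$$\mathbb E_0\sum_j(\bar L_j-1)^2\le4\Delta^2KN^{-1/2}\le1,$$
where the last step uses $JA\le N^{1/8}$. It follows that $\mathbb E_0\max_j\bar L_j\le2$.

*Hits before freezing.* Write $\Pr$ for probability when $\theta$ is uniform and the environment is $P_\theta$. Given the past, an episode has the same law in all our MDPs up to and including the action taken in a room. A change of measure therefore gives, for each episode,
$$\Pr(\theta\text{ not yet frozen, room }j^*\text{ entered})\le\frac2J,$$
$$\Pr(\theta\text{ not yet frozen, hit})\le\frac1J\Big(\frac2A+N^{-1/4}\Big)\le\frac3{JA}.$$

*Freezing is unlikely.* Under $P_\theta$, a room visit before freezing increases $\ln L_\theta$ in conditional expectation by a Bernoulli KL divergence, which is at most $4\Delta^2v_\theta^2$. We have $v_\theta^2\le1$ on a hit, $v_\theta^2=A^{-2}$ on other visits to room $j^*$, and $v_\theta=0$ elsewhere. After $K$ episodes,
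$$\mathbb E\ln L_\theta\le4\Delta^2K\Big(\frac3{JA}+\frac2{JA^2}\Big)\le\frac{16\Delta^2K}{JA}\le\frac{\ln N}{32}.$$
The negative part of $\ln L_\theta$ has expectation $\mathbb E_0[L_\theta(\ln L_\theta)_-]\le1$. Since $\ln N\ge32$, Markov's inequality gives
$$\Pr(\theta\text{ is ever frozen})\le\frac{(\ln N)/32+1}{(\ln N)/4}\le\frac14 .$$

Each episode is therefore a hit with probability at most $\frac14+\frac3{JA}\le\frac12$. The expected regret, averaged over $\theta$, is at least $\Delta K/4$. The theorem follows from $J\ge dH/12$ and $\ln|\mathcal M|\le2\ln N$. ∎
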